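# Simulating Boltzmann Machines by Threshold Circuits of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A bounded-error clocked Boltzmann machine with $N$ processors, $Z\ge N$ connections, arbitrary real weights, a monotone (for example, logistic) activation rule and running time $T$ polynomial in $Z$ is shown to have, for each $\varepsilon>0$, an equivalent deterministic unit-weight threshold circuit of depth $O(T)$ with $O(TNZ^{1+\varepsilon})$ wires. The simulation is non-uniform. Its worst-case size is optimal to within a factor $O(Z^\varepsilon\log Z)$ for constant $T\ge2$, and for all polynomial $T\ge2$ if the weights may follow a preset schedule. Under sequential operation, depth $O(1+T/\log Z)$ suffices.*

**Keywords**—Boltzmann machine, Derandomization, Lower bound, Non-uniform model, Table lookup, Threshold circuit, Wire complexity.

## 1. INTRODUCTION

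A basic question about any model of neural computation is how much hardware its special features save. The Boltzmann machine (Ackley, Hinton, & Sejnowski, 1985) is a network of two-state processors, each of which becomes active with a probability determined by a weighted sum of the states of its neighbors. It has three features which an ordinary circuit lacks: feedback, noise and weights. Parberry and Schnitger (1989) proved that all three can be dispensed with. A bounded-error machine with polynomial weights and running time has an equivalent unit-weight threshold circuit, at the price of a constant factor in time and a polynomial in size. They noted that this polynomial might be a real advantage of the Boltzmann machine, but did not determine it.

Subsequent work has dealt mainly with depth (see the survey of Šíma & Orponen, 2003). Randomness costs at most one extra layer (Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993), and so do arbitrary weights (Goldmann, Håstad, & Razborov, 1992; Goldmann & Karpinski, 1998). Time $T$ can therefore be simulated in depth $T+O(1)$, although the size is a polynomial of high degree, even after the improvements of Hofmeister (1996) and Amano and Maruoka (2005). Related results for analog sigmoid gates appear in Maass, Schnitger, and Sontag (1991) and Li, Reichman, Williams, and Wu (2026).

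Known methods give smaller circuits when a constant factor in depth is allowed. Consider a machine with $n$ inputs, $N$ processors, $Z$ connections and fan-in $\Delta$, and ignore factors of $Z^\varepsilon$. Removing the cycles gives size $TZ$. Removing the randomness multiplies this by $n$ (Adleman, 1978). Removing arbitrary weights multiplies it again by $\Delta$, since each weight can be written with about $\Delta$ bits (Muroga, Toda, & Takasu, 1961) and addition needs an almost linear number of wires (Yeh & Varvarigos, 1996). The result is $TZ\cdot n\Delta$, which may be as large as $TN^2Z$. One can do better with constant-depth fast matrix multiplication (Parekh, Phillips, James, & Aimone, 2018). The recent bound $\omega\le9/4$ on its exponent (OpenAI, 2026; see also Pass, 2026) leads to $TN^{5/4}Z$. This appears to be the best worst-case bound which follows directly from the literature.

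It will be proved that the two costs need only be added. For bounded error, polynomial running time and any monotone activation rule, depth $O(T)$ can be achieved with size

$$O\big(T\,(n+\Delta)\,Z^{1+\varepsilon}\big)=O\big(TNZ^{1+\varepsilon}\big),$$

whatever the real weights may be. In the other direction, some machines which run for only two steps require size $\Omega(NZ/\log Z)$ at any depth. The factor $T$ is also necessary if the weights may follow a preset schedule. Thus, for unrestricted weights, the polynomial in the theorem of Parberry and Schnitger is essentially quadratic in $Z$ per step. Two special cases admit further savings. Sequential machines can be simulated in depth $O(1+T/\log Z)$, which is less than their running time. Fully connected machines with polynomially bounded integer weights can be simulated in size $O(TZ^{9/8+\varepsilon})$.

The main step is a method for evaluating one gate of fan-in $m$ on $K$ arguments, with independent errors, using about $m(m+K)$ wires rather than $m^2K$. It builds on the randomized search of Nisan (1993; see also Viola, 2015), which examines truncations of the weights modulo random primes. The new observation is that the supply of primes can shrink as the search narrows. All the residues which any search could need then fit into a table scarcely larger than the weights themselves, and all of Adleman's copies can share this table.

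Eight sections follow. Section 2 gives the definitions. Section 3 replaces real weights and noise by integer weights and random thresholds. Section 4 shows how a table can be shared, and Section 5 uses a shared table to remove the weights. Section 6 completes the simulation, and Section 7 proves the lower bound. Section 8 treats the two special cases, and Section 9 reviews the assumptions.

## 2. MACHINES AND CIRCUITS

Since the model is non-uniform, it is enough to consider one input length $n\ge1$. A *Boltzmann machine* is specified by:

1. A directed graph with $N$ vertices, called *processors*, and $Z\ge N$ edges. Self-loops are allowed. The in-degree of processor $v$ is $m_v$, and $\Delta=\max_v m_v$. Thus $\sum_v m_v=Z$ and $\Delta\le N$.
2. A list of $n$ *input processors*, one *output processor*, and an initial state in $\{0,1\}$ for every processor which is not an input.
3. A *weight vector* $w_{v,t}\in\mathbf R^{m_v}$ for each processor $v$ and time $t$. The weights are *fixed* if they do not depend on $t$, and *scheduled* in general.
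4. A nondecreasing *activation function* $\phi_{v,t}:\mathbf R\to[0,1]$ for each $v$ and $t$.

The usual activation function is $1/(1+e^{-(s-\eta)/\tau})$, where $\eta$ is a threshold and $\tau$ a temperature. Every annealing schedule, including temperature zero, is covered by the definition.

At time 0 the input processors hold the input $x\in\{0,1\}^n$. At each time $t\ge1$ some processors are updated, and the others keep their states. If $v$ is updated, and $y\in\{0,1\}^{m_v}$ lists the states of its predecessors at time $t-1$, then $v$ takes state 1 with probability $\phi_{v,t}(w_{v,t}\cdot y)$, using fresh randomness. The three modes of Parberry and Schnitger (1989) are allowed. *Synchronous parallel* operation updates every processor, *parallel* operation updates each processor with a prescribed probability, and *sequential* operation updates one uniformly chosen processor. In each mode the choice is independent of the states.

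The machine *computes* $f:\{0,1\}^n\to\{0,1\}$ in time $T\ge1$ with *advantage* $\gamma\in(0,1/2]$ if, for every $x$, the output processor has state $f(x)$ at time $T$ with probability at least $1/2+\gamma$. *Bounded error* means that $\gamma$ is a constant.

A *threshold circuit* is deterministic and acyclic. Each gate tests whether at least, or at most, a given number of its incoming wires carry a 1. All weights are therefore equal to one, and AND, OR, negation and the constants are available. The *size* is the number of wires, with parallel wires counted separately. The *depth* is the length of a longest path.

The following conventions apply to all of the upper bounds. Logarithms are to base two. Fix a positive integer $d$, and put

$$M=ZT/\gamma,\qquad b=2^{\lceil(\log M)/d\rceil}.$$

Then $b\ge2$ and $M^{1/d}\le b\le2M^{1/d}$. Hidden constants, including those in the phrase "constant depth," may depend on $d$. Write $O^*(X)$ for $O(b^\alpha X)$, where $\alpha$ is an absolute constant *which does not depend on $d$*. Any such bound becomes $O(M^\varepsilon X)$ on taking $d\ge\alpha/\varepsilon$. Every fixed power of $\log M$ is $O^*(1)$. An integer is called *short* if it has $O(\log M)$ bits.

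**Lemma 1** (Chandra, Stockmeyer, & Vishkin, 1984; Hesse, Allender, & Barrington, 2002): There is an absolute constant $c$ such that the addition of $k$ integers of $k$ bits, and the comparison, multiplication and division with remainder of two such integers, have threshold circuits of depth at most $c$ and size $O(k^c)$.

An arithmetic operation on short integers therefore has size $O^*(1)$. Moreover, $m\le M^{O(1)}$ short integers can be added in constant depth and size $O^*(m)$, by a tree in which each node adds at most $b$ numbers.

## 3. REMOVAL OF REAL NUMBERS

A noisy processor can be regarded as a deterministic processor with integer weights and a random threshold. It is important that one weight vector serve for all values of the noise. This requires a slight variant of the argument of Muroga, Toda, and Takasu (1961).

**Lemma 2:** For every $w\in\mathbf R^m$ there is $u\in\mathbf Z^m$, with all $|u_i|\le m!$, such that $u\cdot z$ and $w\cdot z$ have the same sign (positive, negative or zero) for all $z\in\{-1,0,1\}^m$.

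**Proof:** For each such $z$, impose the constraint $u\cdot z\ge1$ if $w\cdot z>0$, and $u\cdot z=0$ if $w\cdot z=0$. A positive multiple of $w$ satisfies these constraints. For each unit vector, either it or its negative occurs as a constraint vector, so the feasible polyhedron contains no line and has a vertex. This vertex solves a nonsingular $m\times m$ system whose coefficients and right-hand sides lie in $\{-1,0,1\}$. Multiply it by the absolute value of the determinant. By Cramer's rule, the resulting coordinates are integers of magnitude at most $m!$. □

Consider an update of $v$ at time $t$, with $m=m_v\ge1$, and apply Lemma 2 to $w_{v,t}$ to obtain $u_{v,t}$. The update can be performed by drawing $\xi_{v,t}$ uniformly from $(0,1]$ and testing whether $\phi_{v,t}(w_{v,t}\cdot y)\ge\xi_{v,t}$. Let $\theta_{v,t}$ be the least value of $u_{v,t}\cdot y$ over those $y\in\{0,1\}^m$ which pass the test, or $(m+1)!$ if none does. The two weight vectors order $\{0,1\}^m$ identically, and $\phi_{v,t}$ is nondecreasing. Hence the test is equivalent to

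$$u_{v,t}\cdot y\ge\theta_{v,t}.\tag{1}$$

Here $|\theta_{v,t}|\le(m+1)!$, and only $\theta_{v,t}$ is random. If $m_v=0$, the new state is simply a constant determined by $\xi_{v,t}$.

## 4. SHARED TABLES

Many lookups in one table can be made for little more than the cost of writing down the table and the answers. The use of sorting for this purpose is standard (see Holmgren & Rothblum, 2024, for bounded fan-in circuits). A constant-depth version can be obtained from the columnsort algorithm.

**Lemma 3** (Leighton, 1985): If $r$ is even, $s$ divides $r$, and $r\ge2(s-1)^2$, then $rs$ records can be sorted in four rounds, separated by fixed permutations. Each round sorts disjoint groups of $r$ or $r/2$ records.

**Lemma 4:** Let a fixed table have $R$ rows of $\ell\ge1$ bits, labeled by distinct short keys, and let $R,Q\le M^{O(1)}$. There is a threshold circuit of constant depth and size $O^*((R+Q)\ell)$ which, given any $Q$ keys of the table (repetitions allowed), outputs the corresponding rows.

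**Proof:** First consider sorting $P=2^j\le M^{O(1)}$ records, where $j\ge1$ and each record has a few short fields and $\ell$ further bits. Lemma 3 applies with $s=2^{\lfloor(j-1)/3\rfloor}$ and $r=P/s\le2P^{2/3}$. The group sizes are again powers of two. After $i$ levels of recursion there are at most $4^i$ rounds, with groups of at most $8P^{(2/3)^i}$ records. For a suitable constant $i$ this is at most $8b$.

To sort such a group, compare all pairs, breaking ties by position. For each record and each possible rank, use two threshold gates and an AND gate to test whether the record has that rank. Then move the records with AND and OR gates. This has constant depth and size $O^*(\ell)$ per group. The whole sort therefore has constant depth and size $O^*(P\ell)$.

Now form one record for each row, containing its key, the flag 0, and the row as payload. Form one record for each request, containing the requested key, the flag 1, a serial number, and a payload of zeros. Add dummy rows with new keys to reach a power of two $P\le2(R+Q)$, and sort by key and then by flag. Each row is now followed immediately by all requests for it.

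The payloads are copied in stages $s=0,\ldots,\lceil\log_bP\rceil-1$. In stage $s$, position $i$ takes the bitwise OR of the payloads at those positions $i-jb^s$, $0\le j<b$, which exist and have the same key as position $i$. Equal keys are contiguous. By induction, therefore, after stage $s$ position $i$ holds the OR of all original payloads with its key in the interval $(i-b^{s+1},i]$. After the last stage each request holds its row. There are $O(1)$ stages, each of constant depth and size $O^*(P\ell)$. A final sort, by flag and serial number, returns the answers to fixed positions. □

## 5. REMOVAL OF WEIGHTS

It is possible to evaluate many copies of test (1) while paying for the long weights only once. A small probability of error is allowed, but each copy must have its own randomness. If the copies shared a few random primes, a single input might defeat all of them, and a majority vote would be of no help.

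**Lemma 5:** Let $1\le m\le M$, and let $u\in\mathbf Z^m$ have all $|u_i|\le m!$. There are a finitely supported random variable $\rho$ and a Boolean function $G(\theta,\rho,y)$, defined for integers $|\theta|\le(m+1)!$ and $y\in\{0,1\}^m$, with the following properties.

(i) For every $\theta$ and $y$, the probability that $G(\theta,\rho,y)$ differs from the truth value of $u\cdot y\ge\theta$ is at most $1/(2M)$.

(ii) For every $K\le M^{O(1)}$ and all fixed $\theta_1,\rho_1,\ldots,\theta_K,\rho_K$, the map

$$(y^1,\ldots,y^K)\mapsto\big(G(\theta_1,\rho_1,y^1),\ldots,G(\theta_K,\rho_K,y^K)\big)$$

has a threshold circuit of constant depth and size $O^*(m(m+K))$.

**Proof:** Put $u_0=-\theta$, $y_0=1$ and $r=m+1$. Let $L=b^h$, where $h\ge1$ is least such that $2^L\ge(m+1)!$. Then $L=O^*(m)$ and $h=O(1)$. For each *position* $0\le j\le L$, define

$$S_j=\sum_{i=0}^m\lfloor u_i/2^j\rfloor\,y_i .$$

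The task is to decide whether $S_0\ge0$. For $j\le j'$, each difference $\lfloor u_i/2^j\rfloor-2^{j'-j}\lfloor u_i/2^{j'}\rfloor$ lies in $[0,2^{j'-j})$. Hence

$$2^{j'-j}S_{j'}\le S_j\le2^{j'-j}(S_{j'}+r).\tag{2}$$

Call $j$ *balanced* if $|S_j|\le r$. Position $L$ is balanced, since each term of $S_L$ lies in $\{-1,0,1\}$. If $j$ is unbalanced, then (2), applied to positions $0$ and $j$, shows that $S_0$ has the same sign as $S_j$.

*The exact search.* Start with $a=0$, and perform rounds $e=h-1,\ldots,0$. In round $e$, examine the positions

$$j=a+ib^e,\qquad 1\le i<b,$$

and replace $a$ by the largest unbalanced one, if there is any. The following statements hold at the start of round $e$:

(a) $a$ is a multiple of $b^{e+1}$, and $a+b^{e+1}\le L$;

(b) $a+b^{e+1}$ is balanced;

(c) $a$ is zero or unbalanced.

They hold initially, and the choice of the largest unbalanced position preserves them with $b^e$ in place of $b^{e+1}$. At the end $a+1$ is balanced, so $|S_a|\le4r$ by (2). Also $S_0\ge0$ iff $S_a\ge0$, by (c).

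Let $p_0$ be the least prime greater than $8r$. Throughout the proof, a *residue* means the representative of least absolute value. The residue of $S_a$ modulo $p_0$ is $S_a$ itself. The search outputs 1 iff this residue is nonnegative, and this answer is correct.

*The random search.* The *level* of a position $0<j<L$ is the largest $e$ such that $b^e$ divides $j$. By (a), the positions examined in round $e$ have level $e$. Let $P_e$ be the set of the first $2b^{e+1}$ primes greater than $8r$. These are among the first $8r+2L$ primes, and so are short. Every $P_e$ contains $p_0$.

Put $k=\lceil\log(2hbM)\rceil$. The variable $\rho$ consists of $k+1$ independent uniform elements of $P_e$ for each position of level $e$, for all $0\le e<h$. Position $j$ is *declared balanced* if the residues of $S_j$ modulo its $k+1$ primes are all equal and have magnitude at most $r$. Define $G(\theta,\rho,y)$ to be the output of the search when these declarations are used in place of the truth. Statement (a) remains valid even if some declarations are wrong, so $G$ is always defined.

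A balanced position is always declared balanced. Suppose that $j$ is unbalanced and is examined in round $e$ of the *exact* search. By (b) and (2),

$$|S_j|\le2r\cdot2^{b^{e+1}}.$$

Condition on the first prime of $j$, and let $c$ be the corresponding residue. An error requires that $|c|\le r$ and that each of the other $k$ primes divide $S_j-c$. If $|c|\le r$, then

$$0<|S_j-c|\le3r\cdot2^{b^{e+1}}.$$

A product of $q\ge1$ primes greater than $8r$ exceeds $4r\cdot2^q$. Therefore fewer than $b^{e+1}$ members of $P_e$, that is, fewer than half of them, divide $S_j-c$. The probability of an error at $j$ is thus at most $2^{-k}$.

The exact search examines fewer than $hb$ positions, and these do not depend on $\rho$. If all of them are declared correctly, the two searches coincide. The error probability is at most $hb2^{-k}\le1/(2M)$, which proves (i).

*The table.* Form a table with key $(j,p)$ for each position $j$ of level $e$ and each $p\in P_e$, for all $e$, together with the key $(0,p_0)$. Row $(j,p)$ lists the residues of

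$$\lfloor u_1/2^j\rfloor,\ \ldots,\ \lfloor u_m/2^j\rfloor$$

modulo $p$. It has $O(m\log M)=O^*(m)$ bits. There are at most $L/b^e$ positions of level $e$, so the number of rows is at most

$$1+\sum_{e=0}^{h-1}\frac{L}{b^e}\cdot2b^{e+1}=1+2hbL=O^*(m).\tag{3}$$

The table depends on neither $\theta$ nor $\rho$.

*The circuit.* The $K$ searches proceed together, each holding its own value of $a$ in binary. A round has three parts.

First, each search uses its value of $a$ to produce the $(b-1)(k+1)$ keys $(j,p)$ which it needs, together with the residue of $\lfloor-\theta/2^j\rfloor$ modulo $p$ for each key. Since its $\theta$ and $\rho$ are fixed, this is a fixed function with at most $L$ possible arguments and $O^*(1)$ output bits. One AND gate per argument and one OR gate per output bit, with negations, give size $O^*(m)$ per search.

Second, all $O^*(K)$ requested rows are fetched by a single circuit from Lemma 4. By (3), its size is $O^*((m+K)m)$.

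Third, for each of its keys, a search multiplies the $i$th entry of the row by $y_i$, adds the results and the residue of the threshold term, and reduces modulo $p$. This gives the residue of $S_j$. The search then makes its declarations and updates $a$. By Lemma 1 and the remarks after it, the size is $O^*(m)$ per search.

The final residue is found in the same way, using the key $(a,p_0)$. There are $h+1=O(1)$ rounds in all, each of constant depth and size $O^*(m(m+K))$. This proves (ii). □

## 6. REMOVAL OF CYCLES AND RANDOMNESS

The simulation can now be assembled. As in Parberry and Schnitger (1989), the machine is unrolled in time, and the sampling argument of Adleman (1978) is applied. The difference is that the samples are evaluated together, one processor at a time.

**Theorem 1:** Let $\varepsilon>0$. Suppose that a Boltzmann machine as defined in Section 2, with fixed or scheduled real weights and in any of the three modes, computes $f$ in time $T$ with advantage $\gamma$. Then $f$ has a threshold circuit of depth $O(T)$ and size

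$$O\big(TZ\,(n/\gamma^2+\Delta)\,M^\varepsilon\big),$$

where $M=ZT/\gamma$. The hidden constants depend only on $\varepsilon$.

**Proof:** For each $v$ with $m_v\ge1$ and each $t$, apply Lemma 5 to $u_{v,t}$, obtaining $G_{v,t}$ and $\rho_{v,t}$. A *sample* consists of the sets of processors updated at times $1,\ldots,T$, together with independent values of all the $\xi_{v,t}$ and $\rho_{v,t}$.

A sample and an input $x$ determine two runs. The *exact run* performs its updates by test (1), and has the same distribution as the computation of the machine. The *approximate run* uses $G_{v,t}(\theta_{v,t},\rho_{v,t},y)$ instead.

The arguments $\theta_{v,t}$ and $y$ which occur in the exact run are independent of the variables $\rho$. By Lemma 5(i), the probability that some $G_{v,t}$ errs on these arguments is at most $NT/(2M)\le\gamma/2$. If none errs, the two runs coincide, by induction on $t$. The approximate run therefore outputs $f(x)$ with probability at least $1/2+\gamma/2$.

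Draw $K=\lceil2(n+1)/\gamma^2\rceil$ independent samples. The inequality of Hoeffding (1963) states that the mean of $K$ independent zero-one variables falls at least $\delta$ below its expectation with probability at most $\exp(-2K\delta^2)$. For a fixed $x$, the probability that at most half of the approximate runs are correct is thus at most $\exp(-K\gamma^2/2)\le\exp(-n-1)$. Call the list of samples *good* if a strict majority of its approximate runs is correct for every $x$. Then

$$\Pr[\text{the list is not good}]\le2^n\exp(-n-1)<1/2.\tag{4}$$

Fix a good list.

The circuit computes the states of all $K$ approximate runs at times $0,\ldots,T$. The states at time 0 are inputs or constants. If a processor is not updated in a sample, its previous state is reused without any new wire. An updated processor of in-degree zero is a constant. For each remaining pair $(v,t)$, the at most $K$ required values of $G_{v,t}$ are computed by one circuit from Lemma 5(ii). A final gate takes the majority of the $K$ outputs.

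Each time step has constant depth, and the total size is

$$K+\sum_{t=1}^T\sum_vO^*\big(m_v(m_v+K)\big)=O^*\big(TZ(\Delta+K)\big).$$

Taking $d$ sufficiently large completes the proof. □

If $\gamma$ is constant and $T$ is polynomial in $Z$, then $M$ is polynomial in $Z$. After $\varepsilon$ is rescaled, the size becomes $O(T(n+\Delta)Z^{1+\varepsilon})$. Since $n,\Delta\le N\le Z$, this is $O(TNZ^{1+\varepsilon})$, and in particular $O(TZ^{2+\varepsilon})$.

## 7. A LOWER BOUND

The product $NZ$ cannot be substantially reduced, whatever the density of the connection graph. The proof is a counting argument of the usual kind, based on the following classical estimate.

**Lemma 6** (Yajima & Ibaraki, 1965): At least $2^{m(m-1)/2}$ Boolean functions of $y\in\{0,1\}^m$ are *weighted threshold functions*, that is, have the form $u\cdot y\ge\theta$.

**Theorem 2:** Let $N$ be sufficiently large, $N\le Z\le N^2$ and $T\ge2$. Consider synchronous parallel machines with $N$ processors, $Z$ edges, integer weights and logistic activation, which compute a function in time $T$ with advantage $1/4$.

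(i) Some such machine with fixed weights computes a function for which every threshold circuit, of any depth, has size $\Omega(NZ/\log Z)$.

(ii) If $T\le2^{N/10}$, then some such machine with scheduled weights and thresholds computes a function for which every threshold circuit has size $\Omega(TNZ/\log(TZ))$.

**Proof:** Consider (ii) first. Put $m=\lfloor N/8\rfloor$, $n=2m$ and $g=\lceil Z/(2N)\rceil$. The input consists of *data* $y\in\{0,1\}^m$ and an *address* $z\in\{0,1\}^m$. For large $N$ one has $g(T-1)\le2^m$, so distinct addresses $z_{i,t}$ can be assigned to the pairs with $1\le i\le g$ and $1\le t<T$. Choose any weighted threshold functions $f_{i,t}$ of $m$ variables. Define $F(y,z)=f_{i,t}(y)$ when $z=z_{i,t}$, and $F(y,z)=0$ at unassigned addresses.

The following deterministic network computes $F$ in time $T$. Each input processor copies its own state along a self-loop. There are $g$ hidden processors, each connected to all the inputs. At time $t<T$, the $i$th hidden processor computes the conjunction of $f_{i,t}(y)$ and $z=z_{i,t}$. This is a weighted threshold function, since a sufficiently large penalty can be subtracted for each incorrect address bit. At time $T$ it repeats its previous rule. The output processor takes the OR of itself and the hidden processors. All processors other than the inputs start in state 0.

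Since $g\le\lceil N/2\rceil$ and $g\le Z/N$, this network has $n+g+1\le N$ processors and $(n+1)(g+1)\le(N/2)(2Z/N)=Z$ edges. By Lemma 2, each of its tests $u\cdot s\ge\theta$ may be assumed to have integer coefficients. Replace the test by the logistic rule with argument $\Lambda(2u\cdot s-2\theta+1)$, where $\Lambda$ is an integer with $\exp(-\Lambda)\le1/(4NT)$. Each update departs from the deterministic rule with probability at most $\exp(-\Lambda)$, so the machine computes $F$ with advantage $1/4$. Idle processors and edges of weight zero bring the totals to exactly $N$ and $Z$.

Different choices of the $f_{i,t}$ give different functions $F$. By Lemma 6, the logarithm of the number of such functions is at least

$$g(T-1)\,m(m-1)/2=\Omega(TNZ).$$

A circuit with at most $S$ wires has at most $S$ gates other than constants. It can be described with $O((S+1)\log(S+N))$ bits, by listing the ends of its wires, the types and thresholds of its gates, and its output. If every $F$ has such a circuit, then $(S+1)\log(S+N)=\Omega(TNZ)$. Either $S\ge TNZ$, or $\log(S+N)=O(\log(TZ))$. Statement (ii) follows in both cases.

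For (i), use the construction for two steps, whose weights are fixed. The deterministic network gives the same output at every later time, and $\Lambda$ can be chosen for the actual running time $T$. □

Taking $N=Z$ and $T=2$ shows that no general simulation has size $O(TZ^{2-\delta})$ for any $\delta>0$. For bounded error and polynomial $T\ge2$, the upper and lower bounds for scheduled weights differ by a factor of only $O(Z^\varepsilon\log Z)$.

## 8. SEQUENTIAL OPERATION AND SMALL WEIGHTS

A sequential machine produces only one new bit per step, so several steps can be simulated at once by trying all of their outcomes. This is a familiar way of trading size for depth (see, e.g., Lipton & Williams, 2013). Much greater speedups are known when the influences between processors are weak (Liu & Yin, 2021). No such condition is needed here.

**Theorem 3:** If the machine in Theorem 1 is sequential, then $f$ has a threshold circuit of depth $O(1+T/\log M)$ and size $O(\gamma^{-2}nTZ(\Delta/N)M^\varepsilon)$.

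**Proof:** Draw $K$ samples as in Theorem 1. Let $W$ be the sum of $m_v^2$ over all $KT$ updates in these samples. Its expectation is $KT\sum_vm_v^2/N\le KTZ\Delta/N$. By Markov's inequality and (4), there is a good list with $W\le2KTZ\Delta/N$. Fix such a list.

Divide each approximate run into blocks of $\log b$ steps, the last of which may be shorter. In a block of length $g$, the updated processors $v_1,\ldots,v_g$ are fixed by the sample. For each of the at most $b$ strings $\sigma\in\{0,1\}^g$, and each $i\le g$, evaluate the $i$th update on the supposition that the earlier updates in the block produced $\sigma_1,\ldots,\sigma_{i-1}$. Each argument of this update is then a constant or a state from the start of the block, so all evaluations can be made in parallel. By Lemma 5(ii), those for the $i$th update have total size $O^*(m_{v_i}(m_{v_i}+b))=O^*(m_{v_i}^2)$.

By induction on $i$, exactly one string $\sigma$ agrees with all $g$ of its evaluations, namely the true sequence of outcomes. AND, OR and negation gates identify this string and output its bits, using $O^*(1)$ wires. The state of each processor at the end of the block is a specified one of these bits, or its old state.

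Each block has constant depth, and $\log b\ge(\log M)/d$. Including the final majority gate, the size is $O^*(W+KT)=O^*(KTZ\Delta/N)$. □

When the weights are small, as Parberry and Schnitger assumed, no search is needed, and the samples can be combined by matrix multiplication instead. Let $\omega$ be the infimum of $\log_qR$ over bilinear algorithms with rational coefficients which multiply $q\times q$ matrices, $q\ge2$, using $R$ multiplications. It is known that $\omega\le9/4$ (OpenAI, 2026; Pass, 2026). The idea of collapsing the recursion into a constant number of stages is due to Parekh et al. (2018). They count gates, so a count of wires is included below.

**Theorem 4:** If the weights in Theorem 1 are integers of magnitude at most $Z^c$, then $f$ has a threshold circuit of depth $O(T)$ and size $O(\gamma^{-2}T\min(nZ,N^\omega)M^\varepsilon)$. The hidden constants depend only on $c$ and $\varepsilon$.

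**Proof:** Take $u_{v,t}=w_{v,t}$ in (1). The random thresholds can then be chosen to be short integers. As in (4), fix $K=O(n/\gamma^2)$ samples whose exact runs give the correct majority on every input. Computing each weighted sum separately takes constant depth and size $O^*(KZ)$ per step. This gives the first bound.

Alternatively, the sums for one step are the entries of the product of the $N\times N$ weight matrix with the $N\times K$ matrix of states. This splits into $\lceil K/N\rceil=O(\gamma^{-2})$ square products. It suffices to compute each in constant depth and size $O^*(N^\omega)$, which also covers the $N^2$ comparisons that follow.

Fix a bilinear algorithm with $q^2\le R\le q^{\omega+1/d}$. After clearing denominators, it applies fixed integer linear maps to the two matrices, multiplies the resulting vectors coordinatewise, and applies a third integer linear map. The result is $D$ times the matrix product, for a fixed integer $D>0$. With $k=\lceil\log_qN\rceil$, the $k$th Kronecker powers of the three maps give $D^k$ times the product of two matrices padded to order $q^k$. The thresholds are multiplied by $D^k$ to compensate.

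Apply each Kronecker power in stages of $\max(1,\lfloor\log_Rb\rfloor)$ factors, the last stage possibly having fewer. There are $O(1)$ stages. Every intermediate vector has at most $R^k=O^*(N^\omega)$ entries. These have magnitude at most $Z^c2^{O(k)}$, and so are short. Each new entry is either a product of two earlier entries, or a combination of at most $\max(R,b)$ earlier entries with short coefficients. By Lemma 1 it costs constant depth and $O^*(1)$ wires. □

For fully connected machines with bounded error, polynomial time and small weights, the size is therefore $O(TZ^{9/8+\varepsilon})$. By Theorems 1 and 2, the corresponding exponent for unrestricted weights is exactly $3/2$.

## 9. CONCLUSION

The hardware saved by noise and real weights together has been determined, in the worst case, to within an arbitrarily small power of the size. For bounded error and polynomial time, it is a factor of about $N$ relative to the unrolled network. The machines in the lower bound make no use of their noise. In this sense, a circuit which is large enough to absorb arbitrary weights is already almost large enough to absorb the randomness as well.

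The conditions under which these results hold, and the questions which they leave open, are collected below.

1. *Activation.* The probability of becoming active must be nondecreasing in the weighted sum. This includes the standard rule at every temperature. The construction of Parberry and Schnitger (1989) also handles non-monotone rules when the weights are small.
2. *Non-uniformity.* A good list of samples is shown to exist. No efficient method of finding it is given.
3. *Resources.* Size counts wires. The constant factor in depth grows as $\varepsilon$ decreases. It remains open whether depth $T+O(1)$ is compatible with nearly optimal size.
4. *Weights.* Scheduled weights may depend on time, but not on the input or the states. The factor $T$ in the size has been proved necessary only for scheduled weights.
5. *Optimality.* The lower bound is a worst case over synchronous parallel machines with given $N$, $Z$ and $T$, and it uses $\Theta(N)$ inputs and large weights. Theorems 3 and 4 are not claimed to be optimal. It also remains open whether the term $\Delta$ in Theorem 1 is needed when $\Delta$ is much larger than $n$.
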